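# On the Expressive Power of Tied Causal Self-Attention Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Likhosherstov, Choromanski and Weller showed that a fixed self-attention module of size $d=O(k^2\log L)$ approximates every $L\times L$ pattern with at most $k$ nonzero entries per row and column, with or without a causal mask. Their module reads queries and keys from disjoint parts of the input. Some architectures instead use one projection for both, which raises a question: **can a causal module with tied queries and keys still approximate all sparse patterns, and how large must $d$ be?** We prove that it can, and that **the logarithm becomes a square root**. Size $d=O(\sqrt{kL})$ suffices, with logits at most $2^{O(\log^2L)}$. Conversely, an explicit pattern forces $d=\Omega(\sqrt{kL}/(\log^3L\,\log R))$, where $R$ is the largest logit. This holds already for $k=2$ and constant error. Even unrestricted logits leave $d=\Omega((kL)^{1/4}/\log^2L)$. Masking the diagonal, or negating half of the key coordinates, brings the size needed for the same pattern back to $O(k^2\log L)$.

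## 1 Introduction

Transformers [1] move information between tokens through a self-attention matrix. This matrix is often close to sparse, and its support changes with the input while the weights stay fixed. Likhosherstov, Choromanski and Weller [2] showed that such flexibility is cheap: for bounded sparsity, a head size logarithmic in the sequence length $L$ produces every pattern.

Their construction gives each token a query and an unrelated key. A recurring way to save parameters is to *tie* the two by setting $W_{\mathcal Q}=W_{\mathcal K}$ [3, 4]. The logits then form a Gram matrix. Without a mask, this rules out very simple patterns at every size. For example, two tokens cannot each prefer the other to itself, since $2\langle z_1,z_2\rangle\le\|z_1\|^2+\|z_2\|^2$.

A causal mask removes this obstruction, because only one of the entries $(i,j)$ and $(j,i)$ is used. It is therefore plausible that tying costs little in a causal model. We ask: **can a fixed tied causal module approximate all sparse patterns? Is a logarithmic size still enough?**

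The answers are yes and no. Let $k$ bound the number of nonzero entries in each row and column. We show that, with quasi-polynomially bounded logits, **the required size is $\sqrt{kL}$ up to logarithmic factors**. It remains polynomial in $L$ when the logits are unrestricted. To our knowledge, neither a sublinear upper bound nor a lower bound growing with $L$ was known for fixed $k$.

Section 2 fixes the definitions. Section 3 states and proves the results, with three lemmas deferred to the appendices. We then discuss earlier work and limitations.

## 2 Prerequisites: tied causal self-attention

A causal module of size $d$ has weights $W_{\mathcal Q},W_{\mathcal K}\in\mathbb R^{d_{hid}\times d}$ and takes an input $X\in\mathbb R^{L\times d_{hid}}$ with rows $X_i$. It is *tied* if $W_{\mathcal Q}=W_{\mathcal K}=W$. With $z_i=W^\top X_i\in\mathbb R^d$, its attention matrix is
$$
M_{ij}=\frac{\exp\langle z_i,z_j\rangle}{\sum_{l\le i}\exp\langle z_i,z_l\rangle}\quad(j\le i),\qquad M_{ij}=0\quad(j>i).
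$$
Its *largest logit* is $R=\max_i\|z_i\|^2$. If $W$ has rank $d$, every choice of $z_1,\dots,z_L$ arises from some input. We therefore work with the vectors $z_i$.

A *causal pattern* is a lower triangular, nonnegative matrix $A$ whose rows sum to $1$. As in [2], it is *$k$-nonzero-bounded* if each row and column has at most $k$ nonzero entries. It is *$\gamma$-variation-bounded* if nonzero entries in the same row have ratio at most $\gamma$.

We say that $M$ is an *$(\epsilon_1,\epsilon_2)$-approximation* of $A$ if, whenever $j,l\le i$ and $A_{ij}\ne0$,
$$
\frac{M_{il}}{M_{ij}}<\epsilon_1\ \text{ if }A_{il}=0,\qquad
\left|\log\frac{M_{il}}{M_{ij}}-\log\frac{A_{il}}{A_{ij}}\right|\le\epsilon_2\ \text{ if }A_{il}\neq0. \tag{1}
$$
This is the criterion of [2], with the second inequality made non-strict to allow $\epsilon_2=0$.

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letter $C$ denotes absolute constants that may change between occurrences.

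## 3 Approximating sparse matrices by tied causal self-attention

### 3.1 The main results

**Theorem 1.** *Let $L\ge2$, $1\le k\le L$, $0<\epsilon_1<1$ and $\gamma\ge1$. Fix any tied module whose weight matrix has rank*
$$d\ge200\sqrt{kL}.$$
*For every $k$-nonzero-bounded, $\gamma$-variation-bounded causal pattern $A\in\mathbb R^{L\times L}$, some input gives an $(\epsilon_1,0)$-approximation of $A$ with*
$$R\le(1+\log(\gamma/\epsilon_1))\,2^{C\log^2L}.$$

**Theorem 2.** *There are absolute constants $c>0$ and $L_0$ such that, for $L\ge L_0$ and $2\le k\le L/5$, an explicit $k$-nonzero-bounded, $1$-variation-bounded causal pattern $A\in\mathbb R^{L\times L}$ has the following property. Suppose a tied module of size $d$ gives an $(\epsilon_1,\epsilon_2)$-approximation of $A$ with largest logit $R$, where*
$$\epsilon_1\le\tfrac13,\qquad\epsilon_2\le\min\{\sqrt2,\ (L/k^3)^{1/4}\}.$$
*Then*
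$$
d\ge\frac{c\sqrt{kL}}{\log^3L\,\log R}\qquad\text{and}\qquad d\ge\frac{c\,(kL)^{1/4}}{\log^2L}. \tag{2}
$$

We note three consequences.

1. Fix $\gamma$ and $\epsilon_1\le1/3$, and allow logits as large as those in Theorem 1. In the range of Theorem 2, the least sufficient size lies between $\Omega(\sqrt{kL}/\log^5L)$ and $O(\sqrt{kL})$. For fixed $k$, the exponent remains $1/2$ even if logits of size $\exp(L^{o(1)})$ are allowed.
2. The lower bound needs only coarse approximation. For $k\le(L/4)^{1/3}$ it covers the whole range $\epsilon_2<\sqrt2$ considered in [2]. For $k=2$ the entries of $A$ lie in $\{0,\frac12,1\}$, so $\max_{ij}|M_{ij}-A_{ij}|\le0.1$ already implies (2).
3. The lower bound concerns arbitrary vectors $z_i$. It still applies when the shared projection is nonlinear or is followed by a rotary position encoding.

### 3.2 Proof of Theorem 1: target logits and the idea of the proof

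Append identity rows to $A$ until $L$ is a power of two. This at most doubles $L$, and the added tokens can be discarded afterwards. Let $a_i$ be the least nonzero entry of row $i$. For $j\le i$ put
$$
B_{ij}=\begin{cases}\log(A_{ij}/a_i)&\text{if }A_{ij}\ne0,\\ \log\epsilon_1-1&\text{if }A_{ij}=0.\end{cases}
$$
Let $\Omega$ be the support of $A$ together with the diagonal. We say that vectors $z_i$ and numbers $\theta_i$ *solve* $(\Omega,B)$ if
$$
\langle z_i,z_j\rangle\le\theta_i+B_{ij}\quad\text{for all }j\le i,\quad\text{with equality on }\Omega. \tag{3}
$$
Row constants cancel in the softmax, so a solution gives an $(\epsilon_1,0)$-approximation.

We will merge the tokens in consecutive pairs. A number of coordinates proportional to the sparsity accounts for all differences within pairs. What remains is a problem of the form (3) with half the length and twice the sparsity bound. Length and sparsity meet at $\sqrt{kL}$.

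The step rests on a completion lemma in which squared norms are left free. The constants $\theta_i$ will absorb them.

**Lemma 1.** *Let $H$ be a graph whose closed neighborhoods have at most $\Delta$ vertices, where $\Delta\ge2$. Give each edge a value $m_{IJ}\in[-\mu,\mu]$, where $\mu>0$. There are vectors $y_I\in\mathbb R^{12\Delta}$ with $\langle y_I,y_J\rangle=m_{IJ}$ on every edge and $\|y_I\|^2\le\mu\Delta^C$, such that the Gram matrix of each closed neighborhood has least eigenvalue at least $\mu$.*

The proof is in Appendix A.

### 3.3 Proof of Theorem 1: construction by repeated halving

Consider any problem $(\Omega,B)$ of even length $L$ in which $\Omega$ contains the diagonal, $\Omega$ has at most $\kappa$ entries per row and column, and $|B_{ij}|\le\beta$. Set $B_{ij}=0$ for $j>i$. Write the tokens of pair $I$ as $2I-s$, with $s\in\{0,1\}$.

Let $\Omega'$ consist of those $(I,J)$, $J\le I$, whose $2\times2$ block meets $\Omega$. It contains the diagonal and has at most $2\kappa$ entries per row and column. Its off-diagonal entries define a graph $H$ whose closed neighborhoods have at most $\Delta=\min\{4\kappa,L\}$ vertices.

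For $J\le I$, expand the block as
$$
B_{2I-s,\,2J-t}=st\,m_{IJ}+s\,p_{IJ}+t\,q_{IJ}+r_{IJ}.
$$
Each coefficient has absolute value at most $\mu=4\beta$. Take vectors $y_I$ from Lemma 1, and put
$$\omega_I=\|y_I\|^2+q_{II}-m_{II}-p_{II}.$$
Let $\varphi_J$ be the least-norm solution of the following equations, one for each $I$ in the closed neighborhood of $J$:
$$
\langle y_I,\varphi_J\rangle=\begin{cases}p_{IJ}+\omega_I&\text{if }I>J,\\ q_{JI}&\text{if }I\le J.\end{cases}
$$
By the eigenvalue bound, the solution exists and $\|\varphi_J\|^2\le\beta\Delta^C$. Define the residuals
$$
\rho_{IJ}(s,t)=B_{2I-s,\,2J-t}+s\omega_I-\langle sy_I+\varphi_I,\ ty_J+\varphi_J\rangle .
$$

If $(I,J)\in\Omega'$ and $J<I$, substitution gives $\rho_{IJ}(s,t)=r_{IJ}-\langle\varphi_I,\varphi_J\rangle$ for all $s,t$. If $I=J$, the unmasked positions are $(s,t)=(0,0),(0,1),(1,1)$. All three give $r_{II}-\|\varphi_I\|^2$, the last by the choice of $\omega_I$. Thus **the residual is constant on the unmasked part of every block in $\Omega'$**.

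For every $J\le I$, let $B'_{IJ}$ be the minimum of $\rho_{IJ}$ over unmasked positions. Suppose $(z',\theta')$ solves $(\Omega',B')$, and set
$$
z_{2I-s}=(sy_I+\varphi_I,\ z'_I),\qquad\theta_{2I-s}=\theta'_I+s\omega_I .
$$
For $j=2J-t\le i=2I-s$,
$$
\langle z_i,z_j\rangle-\theta_i-B_{ij}=\langle z'_I,z'_J\rangle-\theta'_I-\rho_{IJ}(s,t)\le0,
$$
with equality if $(I,J)\in\Omega'$. Hence $(z,\theta)$ solves $(\Omega,B)$.

A problem of length one needs no coordinates: take $\theta_1=-B_{11}$. The whole recursion therefore uses at most
$$
12\sum_{h\ge0}\min\{4\kappa2^h,\ L2^{-h}\}\le96\sqrt{\kappa L}
$$
coordinates. Initially $\kappa\le2k$, and padding at most doubled $L$, so this is below $200\sqrt{kL}$ for the original length.

In one step, $|B'_{IJ}|$ and $\|sy_I+\varphi_I\|^2$ are at most $\beta L^C$. There are $\log_2L$ steps, starting from $\beta=1+\log(\gamma/\epsilon_1)$. This gives the bound on $R$. ∎

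### 3.4 Proof of Theorem 2: the hard matrix and its geometry

We specify $A$ by *links* $i\to j$ with $j<i$. We set $A_{11}=1$, and each other row is uniform on its outgoing links. **Every token $i\ge2$ links to $i-1$.** There are two further kinds of links.

**Shortcuts.** Define strings of tokens $Q_t$ recursively. The string $Q_0$ has three tokens, and its middle token is called a *port*. The string $Q_{t+1}$ consists of a new opening token, two copies of $Q_t$, and a new closing token. It has two new links:

- from the first token of the second copy to the new opening token;
- from the new closing token to the last token of the first copy.

Thus $Q_t$ has $2^t$ ports and $5\cdot2^t-2$ tokens. Ports meet no shortcuts. Every other token has at most one incoming and one outgoing shortcut.

By induction, at most $t+1$ links lead from the last token of $Q_t$ to any port, and from any port to the first token. Considering the smallest copy containing two given ports shows that at most $2t+1$ links lead from the later port to the earlier one.

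**Long links.** Let $P=2^t$ be the largest power of two with $5(k-1)P^2\le L$, and let $n=(k-1)P$. After token $1$, place $n$ consecutive copies of $Q_t$, called *blocks*. Any remaining tokens are padding. For $a,b\in[n]$, let $p(a,b)$ be port number $\lceil b/(k-1)\rceil$ of block $a$. Add the links
$$p(a,b)\to p(b,a)\qquad\text{for all }a>b.$$
Each port meets at most $k-1$ long links, so $A$ is $k$-nonzero-bounded.

Put $\ell=\lceil\log_2L\rceil$. The choice of $P$ and the assumption on $\epsilon_2$ give
$$
\sqrt{kL/40}\le n\le\sqrt{kL},\qquad2t+1\le\ell,\qquad\epsilon_2\sqrt n\le\sqrt{L/k}\le5P. \tag{4}
$$

Fix vectors $z_i$ approximating $A$ as in the theorem. Put $\tau_i=-\|z_i\|^2$, and define the *energy* of block $a$ by
$$e_a=\sum_{i\in\text{block }a}(\tau_i-\tau_{i-1}).$$

**Lemma 2.**

1. *We have $\tau_i-\tau_{i-1}\ge2$, and hence $P\le e_a\le R$. If at most $h$ links lead from $i$ to $j$, then $\|z_i-z_j\|^2\le h(\tau_i-\tau_j)$.*
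2. *If $i\to j$ and $i'\to j'$ are links with $j\le i'$ and $j'\le i$, then $\langle z_i-z_{i'},z_j-z_{j'}\rangle\ge-2\epsilon_2$.*
3. *If $j$ and $i$ are ports in blocks $a$ and $b$, with $a<b$, then $\|z_i-z_j\|^2\ge\sum_{a<a'<b}e_{a'}$.*

*Proof.* Let $i\to j$. Since $A_{ii}=0$ and $\epsilon_1\le1/3$, condition (1) gives $\langle z_i,z_j\rangle\ge\|z_i\|^2+1$. Equivalently,
$$\|z_i-z_j\|^2+2\le\tau_i-\tau_j.$$
Part 1 follows from this and Cauchy–Schwarz.

Condition (1) also gives
$$\langle z_i,z_l\rangle\le\langle z_i,z_j\rangle+\epsilon_2\qquad\text{for every link }i\to j\text{ and every }l\le i. \tag{5}$$
Adding two instances of (5) proves part 2.

For part 3, apply (5) to the link $i\to i-1$. This gives $\langle z_i,z_j\rangle\le-(\tau_i+\tau_{i-1})/2+\epsilon_2$, and so
$$\|z_i-z_j\|^2\ge\tau_{i-1}-\tau_j-2\epsilon_2.$$
A port is neither first nor last in its block. Hence $\tau_{i-1}-\tau_j\ge4+\sum_{a<a'<b}e_{a'}$, and $2\epsilon_2<4$. ∎

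### 3.5 Proof of Theorem 2: jumps and scales

Let $K=10^4\ell^3$, and choose $L_0$ so that $K+2\le L$ for all $L\ge L_0$. A pair of blocks $a<b$ is a *jump* if
$$\sum_{a<a'<b}e_{a'}\ge K\max\{e_a,e_b\}.$$
By Lemma 2, the ports at the two ends of a jump form two small, distant clusters. A jump therefore has an approximate direction. The long links force the directions of successive jumps to span a large space.

**Lemma 3.** *If $(a_1,b_1),\dots,(a_N,b_N)$ are jumps with $a_1<b_1<a_2<\dots<b_N$, then $N\le2d$.*

To avoid jumps, the energies must range over many orders of magnitude. This also costs dimensions. Call $\lfloor\log_2e_a\rfloor$ the *scale* of block $a$.

**Lemma 4.** *An interval of blocks containing no jump has at most $120d\ell$ distinct scales.*

These lemmas are proved in Appendices B and C.

Take $2d+1$ disjoint intervals, each of $T=\lfloor n/(2d+1)\rfloor$ blocks. By Lemma 3, one of them contains no jump. In that interval each scale occurs at most $2K+1$ times, because the first and last of $2K+2$ blocks with the same scale would form a jump.

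The interval has at most $1+\log_2R$ scales by Lemma 2, and at most $120d\ell$ by Lemma 4. Since $R\ge2$,
$$
\sqrt{kL/40}\le n\le(2d+1)(T+1)\le Cd\,\ell^3\min\{\log R,\ d\ell\}.
$$
Both inequalities in (2) follow. ∎

### 3.6 The cases of a masked diagonal and signed tying

Part 1 of Lemma 2 uses two facts: the inner product is positive definite, and each token competes with its own logit. Removing either restores the logarithmic bound. The proof is a direct adaptation of the random projection argument in [2].

**Proposition 1.** *Let $A$ be a $k$-nonzero-bounded, $\gamma$-variation-bounded causal pattern. Let $0<\epsilon_1<1$, $\epsilon_2>0$ and $\beta=\log(\gamma/\epsilon_1)+\epsilon_2$. Size $d=O(k^2\beta^2\epsilon_2^{-2}\log L)$ suffices for an $(\epsilon_1,\epsilon_2)$-approximation in each of the following cases.*

1. *The module is tied, its diagonal is masked in rows $i\ge2$, and $A_{ii}=0$ in those rows.*
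2. *The module has $W_{\mathcal K}=W_{\mathcal Q}\operatorname{diag}(\mathrm{Id}_{d/2},-\mathrm{Id}_{d/2})$.*

*Proof.* For $j\le i$, set $B_{ij}=B_{ji}=\log(A_{ij}/(a_i\epsilon_1))+\epsilon_2$ if $A_{ij}\ne0$, and zero otherwise. Here $a_i$ is again the least nonzero entry of row $i$. Each row of $B$ has absolute sum at most $\lambda=2k\beta$. Thus $B+\lambda\mathrm{Id}$ and $\lambda\mathrm{Id}$ are Gram matrices of vectors of squared norm at most $2\lambda$.

For $0<\eta<1$, the Johnson–Lindenstrauss lemma [5] maps $L$ vectors into dimension $O(\eta^{-2}\log L)$ while changing each $\langle x,y\rangle$ by at most $\eta\|x\|\|y\|$. Take $\eta=\epsilon_2/(10\lambda)$. We obtain vectors $u_i$ and $v_i$ whose Gram matrices are entrywise within $\epsilon_2/5$ of $B+\lambda\mathrm{Id}$ and $\lambda\mathrm{Id}$, respectively.

Use $z_i=u_i$ in case 1 and $z_i=(u_i,v_i)$ in case 2. Every unmasked logit in rows $i\ge2$ is within $2\epsilon_2/5$ of $B_{ij}$, which implies (1). ∎

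Both cases apply to the hard matrix of Theorem 2. For $k=2$ and fixed tolerances, masking one more entry per row thus reduces the required size from polynomial to logarithmic.

## 4 Related work

**Head size and sparse patterns.** Bhojanapalli et al. [6] identified the low-rank bottleneck of attention heads. We use the pattern class and approximation criterion of [2], whose causal corollary concerns untied weights. Sanford, Hsu and Telgarsky [7] perform $k$-sparse averaging with dimension $O(k\log L)$ at bounded precision and $O(k)$ at infinite precision. Wang et al. [8] use cyclic polytopes to retrieve all sets of at most $k$ keys in dimension $2k$. These constructions choose queries separately from keys. Theorem 2 shows that no logarithmic or length-independent bound survives tying, even at infinite precision.

**Shared projections.** Reformer [3] shares queries and keys up to normalization, and masks the diagonal because self-logits tend to dominate. Theorem 2 and Proposition 1 quantify the value of that mask for plain tied attention. Kowsher et al. [9] share a projection up to diagonal scalings, which includes case 2 of Proposition 1. Kayyam et al. [4] evaluate tying empirically and observe that a causal mask already supplies asymmetry. Sidharth [10] describes the symmetry and positivity constraints on tied logits. Our results show that, under the mask, these constraints exclude no pattern but do raise the required size.

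**Geometric tools.** Lemma 1 adapts the sequential random construction of orthogonal representations by Lovász, Saks and Schrijver [11], adding prescribed inner products and control of conditioning. The halving step is a form of Schur complement elimination. Part 2 of Lemma 2 is the usual monotonicity of maximizers of linear functions. Appendix B uses the dyadic decomposition from the Rademacher–Menshov inequality, and the principle that perturbed identity matrices have high rank (see [12]). Appendix C ends with a standard variant of Rankin's bound [13]. Lemma 2 makes distances between ports resemble the "snowflake" metric $|\tau_i-\tau_j|^{1/2}$. Le Donne, Rajala and Walsberg [14] showed that large snowflaked spaces have no isometric embedding in a fixed dimension. Our distances are controlled only up to growing factors, and the obstruction comes from the long links.

## 5 Limitations and societal impacts

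Our upper and lower bounds differ by logarithmic factors. For completely unrestricted logits and fixed $k$, we only locate the exponent of $L$ between $1/4$ and $1/2$. We also do not know whether polynomially bounded logits suffice in Theorem 1.

The results concern one head and worst-case patterns. As in [2], the constructed input may depend on the entire target. We report no experiments and make no claim about what training finds. We foresee no direct societal harm from this theoretical work.

## 6 Conclusion

A fixed causal module with tied queries and keys can approximate every sparse causal pattern. With quasi-polynomial logits, the necessary and sufficient size is $\sqrt{kL}$ up to logarithmic factors, whereas untied modules need only $O(\log L)$ for fixed $k$. The gap comes from positive definiteness together with the unmasked diagonal, and it disappears when either is removed.

## Appendix A. Well-conditioned completion and proof of Lemma 1

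By scaling, assume $\mu=1$. Put
$$
\xi=\sqrt{2\log(4\Delta)},\qquad a=(2+\xi)^2,\qquad\Phi=e^a\le\Delta^C,\qquad\lambda=(\Delta\Phi)^{-1}.
$$
We choose the vectors one at a time, with inner products $\lambda m_{IJ}$ on edges, and rescale at the end.

For a closed neighborhood $S$, let $Y_S$ have as columns the vectors already chosen in $S$, and let $Y_S^+$ be its pseudoinverse. We maintain that the columns are independent and that, when there are $r$ of them,
$$
\Phi_S:=1+\|Y_S^+\|_F^2\le(1+a/\Delta)^r\le\Phi. \tag{6}
$$
Initially $\Phi_S=1$.

Let $I$ be the next vertex, and let $Y$ be the current matrix of its closed neighborhood. Let $x$ be the least-norm vector with $\langle x,y_J\rangle=\lambda m_{IJ}$ for all earlier neighbors $J$. Then $x\in\operatorname{span}Y$ and $\|x\|^2\le\Phi\Delta\lambda^2\le1$. Set $y_I=x+g$, where $g$ is a standard Gaussian vector in $(\operatorname{span}Y)^\perp$. The required inner products hold for every $g$.

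Consider one of the at most $\Delta$ closed neighborhoods $S$ containing $I$. Let $\rho_S$ be the distance from $y_I$ to $\operatorname{span}Y_S$.

- The distance $\rho_S$ is at least the length of the projection of $g$ onto $(\operatorname{span}Y+\operatorname{span}Y_S)^\perp$. This space has dimension at least $10\Delta$. The chi-squared Chernoff bound gives $\Pr[\rho_S^2<\Delta]\le(0.1e^{0.9})^{5\Delta}\le e^{-5\Delta}$.
- Gaussian concentration gives $\Pr[\|Y_S^+g\|>(1+\xi)\|Y_S^+\|_F]\le e^{-\xi^2/2}=1/(4\Delta)$.

Also $\Pr[\|g\|^2>48\Delta]\le1/4$ by Markov's inequality. Summed over all $S$, these probabilities total less than one. Fix a $g$ avoiding all the bad events.

The columns of each $Y_S$ remain independent. The quantity $\|Y_S^+\|_F^2$ is the trace of the inverse Gram matrix. By block inversion, appending $y_I$ increases it by
$$
\frac{1+\|Y_S^+y_I\|^2}{\rho_S^2}\le\frac{1+a\|Y_S^+\|_F^2}{\Delta}\le\frac a\Delta\Phi_S.
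$$
So (6) is preserved.

At the end, each neighborhood Gram matrix has least eigenvalue at least $1/\Phi$, and $\|y_I\|^2\le1+48\Delta$. Multiplying all vectors by $\lambda^{-1/2}$ proves the lemma. ∎

## Appendix B. A nuclear norm bound and proof of Lemma 3

Different pairs of jumps are linked through different ports. We therefore obtain information about slightly different vectors for each pair. The following lemma shows that this variation has little effect in nuclear norm.

**Lemma 5.** *Let $N\le2^\ell$, and let $v_I(J)\in\mathbb R^d$ for $I,J\in[N]$. Suppose that, for every $I$, we have $\|v_I(1)\|=1$ and*
$$\sum_r\|v_I(J'_r)-v_I(J_r)\|^2\le\alpha^2\qquad\text{whenever }J_1\le J'_1\le J_2\le J'_2\le\cdots.$$
*Let $V_{IJ}=\langle v_I(J),v_J(I)\rangle$ and $\Gamma_{IJ}=\langle v_I(1),v_J(1)\rangle$. Then $\|V-\Gamma\|_*\le((1+\alpha\ell)^2-1)N$.*

*Proof.* For $0\le s\le\ell$, let $\mathcal D_s$ partition $[N]$ into consecutive intervals of length $2^s$, the last possibly shorter. Let $\pi_s(J)$ be the first element of the interval containing $J$. Put
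$$
f_I^s(J)=v_I(\pi_s(J))-v_I(\pi_{s+1}(J))\quad(s<\ell),\qquad f_I^\ell(J)=v_I(1).
$$
Then $v_I=\sum_sf_I^s$, and $f_I^s$ is constant on each $S\in\mathcal D_s$. For $s<\ell$, each interval of $\mathcal D_{s+1}$ contributes at most one nonzero value, which is an increment of $v_I$ inside that interval. Hence
$$\sum_{S\in\mathcal D_s}\|f_I^s(S)\|^2\le\alpha_s^2,\qquad\text{where }\alpha_s=\alpha\text{ for }s<\ell\text{ and }\alpha_\ell=1.$$

Write $V=\sum_{s,s'}V^{s,s'}$, with $V^{s,s'}_{IJ}=\langle f_I^s(J),f_J^{s'}(I)\rangle$. On a tile $S'\times S$, where $S'\in\mathcal D_{s'}$ and $S\in\mathcal D_s$, this matrix is a product $FG^\top$. The rows of $F$ are $f_I^s(S)$ for $I\in S'$, and the rows of $G$ are $f_J^{s'}(S')$ for $J\in S$. The tile has nuclear norm at most $\|F\|_F\|G\|_F$. Summing over tiles and applying Cauchy–Schwarz,
$$
\|V^{s,s'}\|_*\le\Big(\sum_{I,S}\|f_I^s(S)\|^2\Big)^{1/2}\Big(\sum_{J,S'}\|f_J^{s'}(S')\|^2\Big)^{1/2}\le N\alpha_s\alpha_{s'}.
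$$
Since $V^{\ell,\ell}=\Gamma$, summing over the other pairs $(s,s')$ proves the claim. ∎

*Proof of Lemma 3.* Write $z(a,b)=z_{p(a,b)}$ and $r_I=\|z(b_I,b_1)-z(a_I,a_1)\|$. Parts 1 and 3 of Lemma 2 give
$$r_I^2\ge K\max\{e_{a_I},e_{b_I}\}\ge KP.$$
Define
$$
v_I(J)=\frac{z(b_I,b_J)-z(a_I,a_J)}{r_I},\qquad w_I(J)=\frac{z(b_I,a_J)-z(a_I,b_J)}{r_I}.
$$
Then $\|v_I(1)\|=1$. Let $V$ and $\Gamma$ be as in Lemma 5.

*Step 1: the vectors vary slowly.* Put $\delta=\sqrt{\ell/K}=1/(100\ell)$. Any two ports in a block are joined by at most $\ell$ links, and $p(a,b)$ is nondecreasing in $b$. So for $a\in\{a_I,b_I\}$ and block indices $c_1\le c_1'\le c_2\le\cdots$, part 1 of Lemma 2 gives
$$
\sum_s\|z(a,c'_s)-z(a,c_s)\|^2\le\ell e_a\le\delta^2r_I^2.
$$
By Minkowski's inequality, Lemma 5 applies with $\alpha=2\delta$, and
$$\sum_J\|v_I(J)-w_I(J)\|^2\le4\delta^2. \tag{7}$$
In particular, all $v_I(J)$ and $w_I(J)$ have norm at most $2$, and $|V_{II}-1|\le6\delta$. Lemma 5 gives
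$$\|V-\Gamma\|_*\le(1.02^2-1)N\le N/10. \tag{8}$$

*Step 2: $V$ is close to the identity.* Let $I>J$ and $\eta=2\epsilon_2/(KP)$. Apply part 2 of Lemma 2 to the links
$$p(b_I,b_J)\to p(b_J,b_I),\qquad p(a_I,a_J)\to p(a_J,a_I).$$
This gives $V_{IJ}\ge-\eta$. Now apply it to the links
$$p(b_I,a_J)\to p(a_J,b_I),\qquad p(a_I,b_J)\to p(b_J,a_I).$$
The two differences are $r_Iw_I(J)$ and $-r_Jw_J(I)$, so $\langle w_I(J),w_J(I)\rangle\le\eta$. Both conclusions are symmetric in $I$ and $J$. For all $I\ne J$ we therefore have
$$
|V_{IJ}|\le\eta+|V_{IJ}-\langle w_I(J),w_J(I)\rangle|\le\eta+2\|v_I(J)-w_I(J)\|+2\|v_J(I)-w_J(I)\|.
$$
By (4), $\eta\sqrt N\le10/K$. Together with (7) and the bound on the diagonal, this yields
$$
\|V-\mathrm{Id}\|_*\le\sqrt N\,\|V-\mathrm{Id}\|_F\le(6\delta+8\delta+10/K)N\le N/5. \tag{9}
$$

*Step 3: rank.* The Gram matrix $\Gamma$ has rank at most $d$, so $\Gamma-\mathrm{Id}$ has eigenvalue $-1$ with multiplicity at least $N-d$. By (8) and (9),
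$$N-d\le\|\Gamma-\mathrm{Id}\|_*\le0.3N.$$
Hence $N\le2d$. ∎

## Appendix C. Separated scales and proof of Lemma 4

Suppose the interval has $\Lambda$ distinct scales. List them in increasing order and choose one block from every $(5\ell+1)$-th scale, starting with the first. This gives at least $\Lambda/(6\ell)$ blocks whose energies differ pairwise by factors of at least $L^5$.

No chosen block has greater energy than both an earlier and a later chosen block, since those two would form a jump. In sequence order, the chosen energies therefore first decrease and then increase. Taking the longer part gives blocks $c_0,\dots,c_q$, in increasing or decreasing order of position, such that
$$
q+1\ge\frac{\Lambda}{12\ell},\qquad E_s\ge L^5E_{s-1},\quad\text{where }E_s=e_{c_s}.
$$

Since there is no jump, the blocks from $c_0$ to $c_r$ inclusive have total energy at most $(K+2)E_r\le LE_r$. Part 1 of Lemma 2, applied along predecessor links, gives
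$$
\|z_i-z_j\|\le L\sqrt{E_r}\qquad\text{for all tokens }i,j\text{ in those blocks}. \tag{10}
$$

For $s\ge2$, put $i_s=p(c_s,c_0)$, $j_s=p(c_0,c_s)$ and $u_s=z_{i_s}-z_{j_s}$. Block $c_{s-1}$ lies strictly between $c_0$ and $c_s$, so part 3 of Lemma 2 gives $\|u_s\|^2\ge E_{s-1}\ge L^5$.

Take even indices $2\le r<s\le q$, and apply part 2 of Lemma 2 as follows.

- If $c_0<\dots<c_q$, use the links $i_s\to j_s$ and $i_r+1\to i_r$.
- If $c_0>\dots>c_q$, use the links $j_s\to i_s$ and $i_r\to i_r-1$.

In either case, for a token $l=i_r\pm1$ in block $c_r$,
$$\langle z_{i_s}-z_l,\ z_{i_r}-z_{j_s}\rangle\le2\epsilon_2<3.$$
By (10), the first vector differs from $u_s$ by at most $L\sqrt{E_r}\le L^{-3/2}\|u_s\|$. The second differs from $u_r$ by at most $L\sqrt{E_0}\le L^{-3/2}\|u_r\|$. Consequently,
$$
\frac{\langle u_s,u_r\rangle}{\|u_s\|\|u_r\|}\le3L^{-3/2}+3L^{-5}\le\frac1L.
$$

We have found $N=\lfloor q/2\rfloor\le L$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/L$. Their Gram matrix $G$ has nonnegative entry sum and satisfies $\|G\|_F^2\ge N^2/d$. Also $x+x^2\le2/L$ for $x\in[-1,1/L]$. Therefore
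$$
\frac{N^2}{d}\le\sum_{r,s}(G_{rs}+G_{rs}^2)\le2N+\frac{2N^2}{L}\le4N.
$$
So $N\le4d$, which gives $q+1\le10d$ and $\Lambda\le120d\ell$. ∎
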